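# Simultaneous Reconstruction in Totally Positive Experiments: Exact deficiencies for arbitrary hypothesis families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Cam's deficiency is the loss that a statistic causes in the least favourable of all bounded decision problems. We determine it exactly when the full experiment is totally positive of order three and the retained one has monotone likelihood ratio. No asymptotics are involved, and the parameter set is any ordered set. The deficiency equals the largest drop, over all priors, in the probability of naming the true hypothesis. It is also given by a path formula built from two-point testing risks. Consequently it is at most twice the largest pairwise deficiency, and subfamilies of $s$ hypotheses capture at least a fraction $1-1/s$ of it; these constants are sharp. The key fact holds for every statistic of such an experiment: if some kernel reproduces the probabilities of intervals within given errors, another reproduces the probabilities of all events within the same errors. Among finite experiments with strictly monotone likelihood ratio, this property characterises total positivity of order three. We obtain the exact value of $m$ additional observations in every one-parameter exponential family, an exact finite-$n$ formula for shuffled binary messages over all compositions, and sharp constants for rounding and for a bounded normal mean.

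## 1. Introduction

**The question.** An observation with law $P_\theta$ is rounded, subsampled or otherwise reduced, and what remains has law $Q_\theta$. Write $\mathcal E=(P_\theta)_{\theta\in\Theta}$ and $\mathcal F=(Q_\theta)_{\theta\in\Theta}$. The cost of the reduction is Le Cam's deficiency [11],

$$
\delta(\mathcal F,\mathcal E)=\inf_K\sup_{\theta\in\Theta}d_{\rm TV}(KQ_\theta,P_\theta),
$$

where $K$ ranges over Markov kernels. For two hypotheses it can be read off from testing risks [16]. For translation and linear normal models it can be found by invariance [15, 17]. Once there are three hypotheses and no symmetry, exact values are rare. We ask which decision problem is the least favourable one, and how its loss can be computed.

**Why pairs might suffice.** In a dominated model, a statistic that is sufficient for every pair of hypotheses is sufficient [4]. For approximate sufficiency the family loss can exceed the pairwise loss by any factor, even with three hypotheses (Example 5.3). Shvets [14] found a much tamer situation in the first-order limit of a rare-event shuffle model. In the regimes solved there, the limit program is maximised by a "vertex path", and its value is less than twice the largest pairwise value. This suggests looking for an exact law of the same shape, and for the property of an experiment that produces it.

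**Results.** Let $\mathcal E$ be totally positive of order three ($\mathrm{TP}_3$). Theorem 3.1 shows that, for every reduction $\mathcal F$,

$$
\delta(\mathcal F,\mathcal E)=\inf_K\sup_\theta\ \sup_{I\text{ interval}}\bigl[P_\theta(I)-KQ_\theta(I)\bigr]. \tag{1}
$$

For finitely supported weights $w\ge0$, define the *identification gain*

$$
G(w)=\int\max_\theta w_\theta\,dP_\theta-\int\max_\theta w_\theta\,dQ_\theta .
$$

For a prior $w$ this is the drop in the best probability of guessing $\theta$. Write $\Gamma_{\theta\theta'}(a,b)$ for $G(w)$ when $w$ has mass $a$ at $\theta$, mass $b$ at $\theta'$ and no other mass. If $\mathcal F$ has monotone likelihood ratio, Theorem 4.1 gives

$$
\delta(\mathcal F,\mathcal E)=\sup_{\text{priors }w}G(w)
=\sup_{\substack{\theta_0<\dots<\theta_s\\ w_0,\dots,w_s>0}}
\frac{\sum_{i=1}^s\Gamma_{\theta_{i-1}\theta_i}(w_{i-1},w_i)}{\sum_{i=0}^sw_i}. \tag{2}
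$$

Both theorems allow a different error for each hypothesis, so they describe all attainable error profiles. Corollary 4.3 gives the sharp comparison with subfamilies, and Corollary 4.4 turns (2) into a recursion. Section 5 proves that order three is necessary and shows what remains at order two. Section 6 contains the applications, and Section 7 discusses earlier work.

**Conventions.** The set $\Theta$ is totally ordered and has at least two elements. The laws $P_\theta$ have densities $p_\theta$ with respect to a $\sigma$-finite measure $\mu$ on a Borel set $\mathcal X\subseteq\mathbb R$. The experiment is $\mathrm{TP}_r$ if every minor of order at most $r$ of the kernel $p_\theta(x)$ is nonnegative, with $\theta$ and $x$ in increasing order. Thus $\mathrm{TP}_2$ means monotone likelihood ratio.

A *reduction* of $\mathcal E$ is an experiment $Q_\theta=MP_\theta$, where $M$ is a kernel into a standard Borel space. A *monotone reduction* is a reduction that is itself a $\mathrm{TP}_2$ experiment on the line, with densities $q_\theta$.

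Intervals may be empty, single points or unbounded. We put

$$
d_{\rm TV}(P,R)=\sup_B[P(B)-R(B)],\qquad d_{\rm int}(P,R)=\sup_{I\text{ interval}}[P(I)-R(I)].
$$

The second quantity lies between the Kolmogorov distance and twice that distance. The right side of (1) is denoted by $\delta^{\rm int}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 2. Tolerances and decision problems

A *tolerance* is a function $\varepsilon:\Theta\to[0,\infty)$. It is *attainable* if one kernel $K$ satisfies $d_{\rm TV}(KQ_\theta,P_\theta)\le\varepsilon_\theta$ for all $\theta$.

A *decision problem* consists of a finite set $S\subseteq\Theta$, weights $w\in(0,\infty)^S$ and a finite nonempty set $A\subset[0,1]^S$ of utility vectors. Its value is

$$
U(\mathcal E)=\int\max_{u\in A}\sum_{\theta\in S}w_\theta u_\theta p_\theta\,d\mu ,
$$

and likewise for $\mathcal F$. We use the following classical result.

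**Lemma 2.1 (Randomisation criterion; [11], [18, Ch. 6]).** *For dominated experiments on standard Borel spaces, $\varepsilon$ is attainable if and only if $U(\mathcal E)-U(\mathcal F)\le\sum_Sw_\theta\varepsilon_\theta$ for every decision problem.*

In particular, $\varepsilon$ is attainable as soon as $\varepsilon+\eta$ is attainable on every finite subfamily for every $\eta>0$. The deficiency is the least attainable constant.

A *lower set* is an interval of $\mathcal X$ that contains every point below any of its points. For $\theta<\theta'$, a nonzero pair $(a,b)\in[0,\infty)^2$ *separates at* the lower set $L$ if $ap_\theta\ge bp_{\theta'}$ on $L$ and $ap_\theta\le bp_{\theta'}$ off $L$.

**Lemma 2.2.** *Let $\mathcal E$ be $\mathrm{TP}_2$.*

*(a) For $\theta<\theta'$, every positive pair separates at some lower set, and every lower set has a separating pair.*

*(b) If $\Theta$ is finite, $\mathcal E$ is equivalent to a $\mathrm{TP}_2$ experiment on an interval $[0,\ell]$ whose Lebesgue densities satisfy $\max_\theta f_\theta=1$ almost everywhere.*

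*Proof.* (a) The $\mathrm{TP}_2$ inequalities say that the angle of the vector $(p_\theta(x),p_{\theta'}(x))$ is nondecreasing in $x$ wherever the vector is nonzero. Both claims follow by cutting the quadrant with a ray.

(b) Let $\nu$ have $\mu$-density $\max_\theta p_\theta$, total mass $\ell$ and quantile function $\xi$. Let the kernel $T$ send $x$ to a uniform point of $[\nu(-\infty,x),\nu(-\infty,x]]$. Then $T\nu$ is Lebesgue measure on $[0,\ell]$, and $\xi$ recovers $x$ almost surely. Hence $TP_\theta$ has density $f_\theta=(p_\theta/\max_{\theta'}p_{\theta'})\circ\xi$, which we set to zero on the null set where it is undefined. ∎

## 3. From intervals to all events

**Theorem 3.1 (Interval principle).** *Let $\mathcal E$ be $\mathrm{TP}_3$ and let $\mathcal F$ be any reduction of it. If some kernel $K_0$ satisfies $d_{\rm int}(P_\theta,K_0Q_\theta)\le\varepsilon_\theta$ for all $\theta$, then $\varepsilon$ is attainable. In particular, $\delta(\mathcal F,\mathcal E)=\delta^{\rm int}$.*

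The kernel $K_0$ may be useless in total variation. For example, it may produce discrete laws when every $P_\theta$ is continuous. The proof obtains a different kernel from Lemma 2.1, after replacing an arbitrary Bayes rule by one whose utility is unimodal in the observation.

### 3.1 Replacing a Bayes rule

**Lemma 3.2 (Moving windows).** *Let $p(x)=(p_1(x),\dots,p_k(x))$, $x\in\mathcal X$, be a $\mathrm{TP}_3$ kernel, not necessarily normalised. Let $A\subset[0,1]^k$ be finite and nonempty. There are Borel maps $u:\mathcal X\to A$ and $v:\mathcal X\to[0,1]^k$ such that*

*(i) $\langle v(x),p(x)\rangle=\max_{u'\in A}\langle u',p(x)\rangle$ for all $x$;*

*(ii) $\langle v(x),p(x')\rangle\le\langle u(x),p(x')\rangle$ for all $x,x'$;*

*(iii) $v_j(x')\ge\min\{v_j(x),v_j(x'')\}$ for all $j$ and all $x<x'<x''$.*

*Proof.* If $\mathcal X$ has at most two points, take $v=u$ to be a maximiser. In the first three steps, assume that $\mathcal X$ is finite with at least three points and that all minors of order at most three are positive.

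*Step 1: each $v(x)$ is a window.* Fix $x$, and let $u(x)\in A$ maximise $\langle\cdot,p(x)\rangle$. The vectors $v\in[0,1]^k$ that satisfy (i) and (ii) for this $x$ form a compact set containing $u(x)$. Let $v(x)$ minimise $\sum_{x'}\langle v,p(x')\rangle$ over that set.

Suppose that $i<j<l$ and that $v_i(x)>0$, $v_j(x)<1$, $v_l(x)>0$. The function $f=p_i/p_j$ is strictly decreasing and $g=p_l/p_j$ is strictly increasing. At any three increasing points, positivity of the $3\times3$ minor reads

$$
f_1(g_3-g_2)-f_2(g_3-g_1)+f_3(g_2-g_1)>0. \tag{3}
$$

So $f$ is a strictly convex, strictly decreasing function of $g$ on a finite set. It has a supporting line of negative slope that touches only at $x$. That is, there are $b,c>0$ with $f+bg\ge c$, and equality holds only at $x$.

Put $\lambda=e_i-ce_j+be_l$. Then $\langle\lambda,p(x)\rangle=0$, and $\langle\lambda,p(x')\rangle>0$ for $x'\ne x$. For small $\tau>0$, the vector $v(x)-\tau\lambda$ lies in $[0,1]^k$, satisfies (i) and (ii), and has a smaller objective. This is a contradiction.

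Thus $v(x)$ equals one strictly between its first and last nonzero coordinates. Equivalently,

$$
v_j(x)=\bigl|W(x)\cap[j-1,j]\bigr|
$$

for some closed interval $W(x)\subseteq[0,k]$, where $|\cdot|$ denotes length. We choose the same window for equal vectors.

*Step 2: the windows move to the right.* By (i) and (ii),

$$
\langle v(x'),p(x)\rangle\le\langle v(x),p(x)\rangle\qquad\text{for all }x,x'. \tag{4}
$$

Let $x<x'$ and suppose that $d=v(x')-v(x)\ne0$. By (4), $\langle d,p(x)\rangle\le0\le\langle d,p(x')\rangle$. Hence $d$ has entries of both signs, and neither window contains the other.

Suppose that both endpoints of $W(x')$ lie to the left of the corresponding endpoints of $W(x)$. Then there is $j_0$ with $d_j\ge0$ for $j<j_0$ and $d_j\le0$ for $j>j_0$. The ratio $r_j=p_j(x')/p_j(x)$ is strictly increasing in $j$, so

$$
0\le\langle d,p(x')\rangle-r_{j_0}\langle d,p(x)\rangle=\sum_jd_jp_j(x)(r_j-r_{j_0})<0 .
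$$

This is impossible. Both endpoints of $W(x)$ are therefore nondecreasing in $x$.

*Step 3: unimodality.* Let $x<x'<x''$. If the left endpoint of $W(x')$ is at most $j-1$, Step 2 gives $v_j(x')\ge v_j(x)$. If its right endpoint is at least $j$, Step 2 gives $v_j(x')\ge v_j(x'')$. In the remaining case $v(x')$ vanishes outside coordinate $j$. Then $v_j(x)>v_j(x')$ would make $v(x)$ strictly better than $v(x')$ at $x'$, contrary to (4). This proves (iii).

*Step 4: the general case.* By Whitney's density theorem ([19]; see [2] for this form), a finite matrix whose minors of order at most three are nonnegative is a limit of matrices in which those minors are positive. Apply Steps 1–3 to the approximants. Along a subsequence, $u$ is constant and $v$ converges, and (i)–(iii) pass to the limit. This settles every finite $\mathcal X$.

For general $\mathcal X$, each instance of (i)–(iii) involves at most three points and defines a closed subset of the compact space $(A\times[0,1]^k)^{\mathcal X}$. The finite case gives the finite intersection property, so some $(u,v)$ satisfies all instances.

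By (iii), the sets $\{v_j>t\}$ are intervals, so $v$ is Borel. For each $u'\in A$, the set

$$
D_{u'}=\{v':\langle v',p(x')\rangle\le\langle u',p(x')\rangle\text{ for all }x'\}
$$

is closed. Enumerate $A$, and redefine $u(x)$ as the first $u'$ with $v(x)\in D_{u'}$. This map is Borel and satisfies (ii). ∎

### 3.2 Proof of Theorem 3.1

Fix a decision problem $(S,w,A)$, and apply Lemma 3.2 to $p(x)=(w_\theta p_\theta(x))_{\theta\in S}$. Put $R_\theta=K_0Q_\theta$. Since $\mathcal F$ is a reduction, $R_\theta=NP_\theta$ for a kernel $N$ from $\mathcal X$ to itself.

By (iii), the level sets of $v_\theta$ are intervals, so

$$
\int v_\theta\,d(P_\theta-R_\theta)=\int_0^1(P_\theta-R_\theta)\{v_\theta>t\}\,dt\le\varepsilon_\theta .
$$

Using (i), then this bound, and then (ii),

$$
\begin{aligned}
U(\mathcal E)-\sum_Sw_\theta\varepsilon_\theta
&\le\sum_Sw_\theta\int v_\theta\,dR_\theta
=\iint\langle v(x),p(x')\rangle\,N(x',dx)\,\mu(dx')\\
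&\le\iint\langle u(x),p(x')\rangle\,N(x',dx)\,\mu(dx')
=\sum_Sw_\theta\int u_\theta\,d(K_0Q_\theta).
\end{aligned}
$$

The last expression is the utility of a randomised rule in $\mathcal F$, namely $K_0$ followed by $u$. It is at most $U(\mathcal F)$, and Lemma 2.1 applies. ∎

## 4. Identification and the path formula

**Theorem 4.1 (Attainable tolerances).** *Let $\mathcal E$ be $\mathrm{TP}_3$ and let $\mathcal F$ be a monotone reduction. For a tolerance $\varepsilon$, the following are equivalent.*

*(a) $\varepsilon$ is attainable.*

*(b) $G(w)\le\sum_\theta w_\theta\varepsilon_\theta$ for every finitely supported $w\ge0$.*

*(c) For all $\theta_0<\dots<\theta_s$ and all positive $w_0,\dots,w_s$,*

$$
\sum_{i=1}^s\Gamma_{\theta_{i-1}\theta_i}(w_{i-1},w_i)\le\sum_{i=0}^sw_i\varepsilon_{\theta_i}.
$$

*(d) There are tolerances $\alpha,\beta$ with $\alpha+\beta=\varepsilon$ such that $\Gamma_{\theta\theta'}(a,b)\le a\beta_\theta+b\alpha_{\theta'}$ for all $\theta<\theta'$ and $a,b>0$.*

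*In particular, (2) holds.*

In (d), each hypothesis splits its error into two shares. One share serves all comparisons with smaller hypotheses, and the other serves all comparisons with larger ones.

The following lemma produces the kernel needed in Theorem 3.1. It uses only order two.

**Lemma 4.2 (Greedy matching).** *Let $\Theta$ be finite, $\mathcal E$ be $\mathrm{TP}_2$ and $\mathcal F$ be a monotone reduction. If (b) or (c) holds, then for every $\eta>0$ some kernel $K_0$ satisfies $d_{\rm int}(P_\theta,K_0Q_\theta)\le\varepsilon_\theta+3\eta$ for all $\theta$.*

*Proof.* By Lemma 2.2(b), we may assume that $\mathcal F$ has Lebesgue densities on $[0,\ell]$. Partition $\mathcal X$ into nonempty intervals $C_1<\dots<C_N$, each of which is a single point or has mass at most $\eta$ under every $P_\theta$. Put

$$
D_\theta(j,t)=P_\theta(C_1\cup\dots\cup C_j)-Q_\theta([0,t]).
$$

This is nondecreasing in $j$, and continuous and nonincreasing in $t$. It vanishes at $(0,0)$ and at $(N,\ell)$.

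*The construction.* Set $t_0=0$. For $j=1,\dots,N$, let $t_j$ be the least $t\in[t_{j-1},\ell]$ such that

$$
D_\theta(j,t)-D_\theta(i,t_i)\le\varepsilon_\theta+\eta\qquad\text{for all }\theta\text{ and }0\le i<j. \tag{5}
$$

Suppose that all the $t_j$ exist. Let $K_0$ send $(t_{j-1},t_j]$ to a point of $C_j$, and send the rest anywhere. An interval consists of a block of whole cells and parts of at most two cells that are not single points. By (5), its discrepancy is at most $\varepsilon_\theta+3\eta$. It remains to show that if the construction fails, then both (b) and (c) fail.

*Failure gives an obstruction.* For points $z\le z'$ in the coordinatewise order, call $z\to z'$ a *step with label $\theta$* if $D_\theta(z')-D_\theta(z)>\varepsilon_\theta$. A step remains a step if we lower the first coordinate of its start or raise the first coordinate of its end.

We claim that every constructed point $(j,t_j)$ with $t_j>0$ can be reached from $(0,0)$ by steps, and argue by induction on $j$. If $t_j=t_{j-1}$, extend the last step leading to $(j-1,t_{j-1})$. If $t_j>t_{j-1}$, one inequality in (5) is an equality. It gives a step from some $(i,t_i)$, and if $t_i=0$ we start that step at $(0,0)$ instead.

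If $t_j$ does not exist, then (5) fails at $t=\ell$. This gives a step from some $(i,t_i)$ to $(N,\ell)$. Hence there is a sequence of steps

$$
(0,0)=z_0\to z_1\to\dots\to z_{s+1}=(N,\ell)
$$

with labels $\theta_0,\dots,\theta_s$. Choose one with $s$ minimal, and write $z_i=(j_i,\tau_i)$. Since $\varepsilon\ge0$, we have $s\ge1$. Moreover,

$$
D_{\theta_{i-1}}(z_i)>0>D_{\theta_i}(z_i)\qquad(1\le i\le s). \tag{6}
$$

Indeed, if the first inequality failed, the step ending at $z_i$ could end at $(N,\ell)$. If the second failed, the step starting at $z_i$ could start at $(0,0)$. Either change would shorten the sequence.

*The labels increase.* By (6), $\theta_{i-1}\ne\theta_i$. Suppose that $\theta_i<\theta_{i-1}$, and let $(a,b)$ separate these two hypotheses in $\mathcal E$ at $L=C_1\cup\dots\cup C_{j_i}$. The indicator of $L$ maximises $\int f\,d(aP_{\theta_i}-bP_{\theta_{i-1}})$ over $0\le f\le1$. Comparison with $f(x)=M(x,[0,\tau_i])$ gives

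$$
aD_{\theta_i}(z_i)-bD_{\theta_{i-1}}(z_i)\ge0,
$$

contrary to (6). Hence $\theta_0<\dots<\theta_s$.

*The weights.* Let $(a_i,b_i)$ separate $\theta_{i-1}<\theta_i$ in $\mathcal F$ at $[0,\tau_i]$. If $a_i=0$, then $Q_{\theta_i}([0,\tau_i])=0$. If $b_i=0$, then $Q_{\theta_{i-1}}([0,\tau_i])=1$. Both contradict (6). We can therefore choose positive weights with $w_i/w_{i-1}=b_i/a_i$.

For $t\in(\tau_i,\tau_{i+1}]$, the sequence $h\mapsto w_hq_{\theta_h}(t)$ is nondecreasing up to $h=i$ and nonincreasing afterwards. So the rule that guesses $\theta_i$ on $(\tau_i,\tau_{i+1}]$ is optimal in $\mathcal F$. In $\mathcal E$ we may guess $\theta_i$ on the cells $C_j$ with $j_i<j\le j_{i+1}$. Therefore

$$
G(w)\ge\sum_{i=0}^sw_i\bigl[D_{\theta_i}(z_{i+1})-D_{\theta_i}(z_i)\bigr]>\sum_{i=0}^sw_i\varepsilon_{\theta_i}, \tag{7}
$$

and (b) fails. The same comparison for one consecutive pair gives

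$$
\Gamma_{\theta_{i-1}\theta_i}(w_{i-1},w_i)\ge w_{i-1}D_{\theta_{i-1}}(z_i)-w_iD_{\theta_i}(z_i).
$$

The right sides add up to the middle term of (7), so (c) fails too. ∎

*Proof of Theorem 4.1.* Lemma 2.1, with the unit vectors as utilities, gives (a)$\Rightarrow$(b). Summation along the path gives (d)$\Rightarrow$(c).

If (b) or (c) holds, Lemma 4.2 and Theorem 3.1 show that $\varepsilon+3\eta$ is attainable on every finite subfamily. Lemma 2.1 then gives (a).

For (a)$\Rightarrow$(d), let $K$ attain $\varepsilon$ and put $D_\theta=P_\theta-KQ_\theta$. Define $\beta_\theta=\sup_LD_\theta(L)$ and $\alpha_\theta=-\inf_LD_\theta(L)$, where $L$ ranges over lower sets. Both numbers are nonnegative. Lower sets are nested, so $\alpha_\theta+\beta_\theta\le\varepsilon_\theta$. Enlarge $\alpha$ to obtain equality.

Let $(a,b)$ separate $\theta<\theta'$ at $L$. Guessing $\theta$ on $L$ is optimal in $\mathcal E$, and the same rule can be applied after $K$ in $\mathcal F$. Hence

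$$
\Gamma_{\theta\theta'}(a,b)\le aD_\theta(L)-bD_{\theta'}(L)\le a\beta_\theta+b\alpha_{\theta'}.
$$

Formula (2) is the case of constant $\varepsilon$. ∎

Let $\delta_s$ be the supremum of the deficiencies of subfamilies with at most $s$ hypotheses.

**Corollary 4.3 (Small subfamilies).** *Under the hypotheses of Theorem 4.1, for every $s\ge2$,*

$$
\delta_s\le\delta(\mathcal F,\mathcal E)\le\frac s{s-1}\,\delta_s .
$$

*In particular, $\delta\le2\delta_2$. For no $s$ can the constant be reduced.*

*Proof.* Take a weighted path, and delete the edges whose index lies in one residue class modulo $s$. Each remaining piece has at most $s$ vertices. By (c) applied to the pieces, the remaining edges contribute at most $\delta_s\sum_iw_i$. Add these bounds over the $s$ residue classes. Every edge is counted $s-1$ times, so (2) gives the claim.

For sharpness, observe $\theta\in\{1,\dots,k\}$ without error and retain nothing. Then $\delta=1-1/k$ and $\delta_s=1-1/s$ for $k\ge s$. Let $k\to\infty$. ∎

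**Corollary 4.4 (A recursion).** *Under the same hypotheses, let $\Theta=\{1,\dots,k\}$ and $V\ge0$. Put $\alpha_1=0$ and*

$$
\alpha_j=\max_{i<j}\ \sup_{a>0}\bigl[\Gamma_{ij}(a,1)-a(V-\alpha_i)\bigr].
$$

*Then $\delta\le V$ if and only if $\alpha_j\le V$ for all $j$.*

*Proof.* Letting $a\downarrow0$ shows that $\alpha_j\ge0$. If all $\alpha_j\le V$, then $\alpha$ and $\beta=V-\alpha$ satisfy (d), by homogeneity of $\Gamma$. Conversely, if $\alpha'$ and $V-\alpha'$ satisfy (d), induction gives $\alpha_j\le\alpha'_j\le V$. ∎

Testing a candidate value of the deficiency thus takes $\binom k2$ one-dimensional maximisations.

## 5. The role of order three

### 5.1 A converse

**Theorem 5.1.** *Let $\Theta$ and $\mathcal X$ be finite, and let all minors of $(p_\theta(x))$ of order one and two be positive. The following are equivalent.*

*(i) $\mathcal E$ is $\mathrm{TP}_3$.*

*(ii) For every monotone reduction and every kernel $K_0$, the tolerance $\varepsilon_\theta=d_{\rm int}(P_\theta,K_0Q_\theta)$ is attainable.*

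*(iii) For every monotone reduction, every tolerance that satisfies Theorem 4.1(b) is attainable.*

*Proof.* Theorem 4.1 gives (i)$\Rightarrow$(iii). Since likelihood ratios are strictly monotone, a Bayes identification rule in $\mathcal E$ guesses each $\theta$ on an interval. Applying this rule after $K_0$ gives

$$
G(w)\le\sum_\theta w_\theta\,d_{\rm int}(P_\theta,K_0Q_\theta). \tag{8}
$$

Hence (iii)$\Rightarrow$(ii).

Suppose now that the minor at $\theta_1<\theta_2<\theta_3$ and $x_1<x_2<x_3$ is negative. Put

$$
f_i=\frac{p_{\theta_i}(x_1)}{p_{\theta_i}(x_2)},\qquad g_i=\frac{p_{\theta_i}(x_3)}{p_{\theta_i}(x_2)}.
$$

Then $f$ strictly decreases, $g$ strictly increases, and (3) is reversed. With $b=(f_1-f_3)/(g_3-g_1)>0$, this says that

$$
f_1+bg_1=f_3+bg_3<f_2+bg_2 .
$$

Choose $f_*\in(f_3,f_2)$ and $g_*\in(g_1,g_2)$ with $f_*+bg_*>f_1+bg_1$.

Let $M$ move $x_1$ to $x_2$ with probability $\eta$, and $x_3$ to $x_2$ with probability $\eta b$. Let $K_0$ move $x_2$ to $x_1$ with probability $\eta f_*$, and to $x_3$ with probability $\eta bg_*$. Otherwise both kernels leave the observation unchanged. For small $\eta>0$ the reduction $Q_\theta=MP_\theta$ is $\mathrm{TP}_2$, by continuity of the minors.

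The residual $P_{\theta_i}-K_0Q_{\theta_i}$ has total mass zero and is supported on $\{x_1,x_2,x_3\}$. Up to $O(\eta^2)$, its masses at $x_1$ and $x_3$ are $\eta p_{\theta_i}(x_2)(f_i-f_*)$ and $\eta bp_{\theta_i}(x_2)(g_i-g_*)$. For small $\eta$ its signs are therefore as follows.

| | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| $\theta_1$ | $+$ | $+$ | $-$ |
| $\theta_2$ | $+$ | $-$ | $+$ |
| $\theta_3$ | $-$ | $+$ | $+$ |

Consider the problem of naming one *false* hypothesis among the three, with weights $w_i=1/q_{\theta_i}(x_2)$. Use the rule that names $\theta_3$ below $x_2$, names $\theta_2$ at $x_2$, and names $\theta_1$ above $x_2$. This rule is optimal in $\mathcal F$. It stays optimal when preceded by $K_0$, because $K_0$ moves only $x_2$, where all three actions tie.

Under each $\theta_i$, the rule succeeds at the positive entries of the corresponding row and fails at the negative entry. Hence

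$$
U(\mathcal E)-U(\mathcal F)\ge\sum_iw_i\,d_{\rm TV}(P_{\theta_i},K_0Q_{\theta_i})>\sum_iw_i\,d_{\rm int}(P_{\theta_i},K_0Q_{\theta_i}).
$$

The last inequality is strict because of the middle row. By Lemma 2.1, (ii) fails. ∎

### 5.2 What remains at order two

Monotone likelihood ratio alone still gives a bound that does not depend on the number of hypotheses, at the price of a square root.

**Proposition 5.2.** *Let $\mathcal E$ be $\mathrm{TP}_2$, let $\mathcal F$ be a reduction, and let $0<\epsilon<1$. If $\delta^{\rm int}\le\epsilon$, then*

$$
\delta(\mathcal F,\mathcal E)\le2\sqrt{2\epsilon\log(1/\epsilon)}+3\epsilon .
$$

*For a monotone reduction, the same bound holds if $2\delta_2\le\epsilon$.*

*Proof.* By Lemma 2.1 we may take $\Theta$ finite. Since $\Gamma(a,b)\le(a+b)\delta_2$, the constant $2\delta_2$ satisfies Theorem 4.1(c). Lemma 4.2 then gives $\delta^{\rm int}\le2\delta_2$, so the first claim implies the second. By continuity of the bound, we may assume that some $K_0$ has all interval discrepancies at most $\epsilon$.

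Pass to the form of $\mathcal E$ in Lemma 2.2(b). For an interval $I$, the function $x\mapsto T(x,I)$ has intervals as upper level sets. So the discrepancy bound is preserved when $K_0$ is followed by $T$.

Fix $\theta$. For almost every $t$ there is $\theta'$ with $f_{\theta'}(t)=1$. If $\theta'\ge\theta$, then $f_\theta(t')\le f_\theta(t)f_{\theta'}(t')$ for all $t'>t$. If $\theta'\le\theta$, the same holds for all $t'<t$. Since $f_{\theta'}\le1$, the density $f_\theta$ is unimodal outside a null set, with variation at most two. Since $\int f_{\theta'}=1$,

$$
f_\theta(t)\ge\min\{P_\theta([0,t]),P_\theta([t,\ell])\}.
$$

Integrating this differential inequality shows that $P_\theta$ has mass at most $e^{-r}$ at distance more than $r$ from a median.

Let the kernel $S$ redistribute mass uniformly within consecutive cells of length $h$, the last cell possibly shorter. The variation bound gives $d_{\rm TV}(SP_\theta,P_\theta)\le h$. The tail bound gives

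$$
d_{\rm TV}(SP_\theta,SK_0Q_\theta)=\sum_{\text{cells }C}\bigl(P_\theta(C)-K_0Q_\theta(C)\bigr)_+\le\epsilon\,(2r/h+2)+e^{-r}.
$$

Take $r=\log(1/\epsilon)$ and $h=\sqrt{2\epsilon r}$. ∎

**Example 5.3 (Two extensions that are false).**

(1) *Order three cannot be weakened to order two, whatever the constant.* On $\{1,\dots,2N\}$, put $t_x=(x-N-\frac12)/(2N)$ and $\gamma=1/(8N)$. Let

$$
p_0(x)=\frac{1-t_x}{2N},\qquad p_1(x)=\frac{1+(-1)^x\gamma}{2N},\qquad p_2(x)=\frac{1+t_x}{2N}.
$$

From $x$ to $x+1$, $p_0$ falls and $p_2$ rises by a factor of at least $1+\frac1{3N}$. This exceeds $\frac{1+\gamma}{1-\gamma}$, so the likelihood ratios are strictly monotone.

Retain $\lceil x/2\rceil$, which is a monotone reduction. Then $Q_1=\frac12(Q_0+Q_2)$, whereas $P_1$ is at distance $\gamma/2$ from $\frac12(P_0+P_2)$. The triangle inequality gives $\delta\ge\gamma/4=1/(32N)$.

The kernel that splits each pair evenly has residuals of size at most $1/(8N^2)$, and they cancel within pairs. So $\delta^{\rm int}\le1/(4N^2)$. By (8) the same bound holds for $\sup_wG(w)$, and hence for $\delta_2$, by (2) applied to pairs. The exponent $\frac12$ in Proposition 5.2 is therefore optimal.

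(2) *The factor two needs a monotone reduction.* Observe $\theta\in\{1,\dots,k\}$ without error, and retain a uniformly random two-element set containing it. Then $\delta=\frac12$ and $\delta_2=\frac1{2(k-1)}$.

## 6. Consequences of the formula

We use standard facts from [7]. The kernel $e^{\theta x}$, the Pascal matrix, and the normal, logistic and Laplace location families are totally positive of all orders. Composition of kernels preserves $\mathrm{TP}_r$. Hence a nondecreasing statistic, added log-concave noise, binomial thinning and hypergeometric subsampling all produce monotone reductions.

### 6.1 Additional observations

Let $\mathcal P^n$ be the experiment of $n$ independent observations from a family $\mathcal P$. The number $\delta(\mathcal P^n,\mathcal P^{n+m})$ is the value of $m$ additional observations [5, 12, 13]. It is also the minimax error of sample amplification [1].

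**Corollary 6.1.** *Let $\mathcal P$ be a one-parameter exponential family, with any base measure and any set $\Theta$ of natural parameters. For all $n,m\ge1$,*

$$
\delta(\mathcal P^n,\mathcal P^{n+m})=\sup_{\text{priors }w}\Bigl[\int\max_\theta w_\theta\,dP_\theta^{\otimes(n+m)}-\int\max_\theta w_\theta\,dP_\theta^{\otimes n}\Bigr].
$$

*The path formula and Corollaries 4.3 and 4.4 apply. Moreover, $\delta(\mathcal P^n,\mathcal P^{n+m})\le8m/n$.*

*Proof.* Reduce both samples to their sufficient sums. Each sum follows a natural exponential family and so is $\mathrm{TP}_3$. By sufficiency, the shorter sum is a reduction of the longer one. Theorem 4.1 applies.

For the last claim, the triangle inequality and Corollary 4.3 leave only the bound $4/n$, for two hypotheses and $m=1$. Let their densities be $p,q$, and put $H^2=\int(\sqrt p-\sqrt q)^2$. We use Helgeland's device of inserting an artificial observation [5].

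Test with the first $\lceil n/2\rceil$ observations. Under either hypothesis, the likelihood-ratio test errs with probability at most $e^{-nH^2/4}$. Draw a point from the selected law, and insert it at a uniform position among the other observations. The resulting block has size $N\ge n/2$.

Suppose that $p$ is true. If the test is right, the block has the correct law. If it is wrong, the block has total-variation error $\mathbb E(1-\bar L)_+$, where $\bar L$ is the mean of $N$ independent copies of $L=q/p$ under $p$. Put $L'=\min(L,4)$. The inequalities $s^2-4\le\frac43(s-1)^2$ and $|L'-1|\le3|\sqrt L-1|$ give

$$
1-\mathbb EL'=\int(q-4p)_+\le\tfrac43H^2,\qquad\operatorname{Var}L'\le9H^2 .
$$

The total error is therefore at most

$$
e^{-nH^2/4}\Bigl(\frac43H^2+\frac{3H}{2\sqrt N}\Bigr)\le\frac1n\Bigl(\frac{16}{3e}+\frac3{\sqrt e}\Bigr)<\frac4n .
$$

The case of $q$ is symmetric. ∎

### 6.2 Shuffled binary messages

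Each of $n$ users sends one bit. A user of type $i\in\{0,1\}$ sends a one with probability $\pi_i$, where $\pi_0<\pi_1$. If $j$ users have type one, the shuffled output is a count with law $P_j=\mathrm{Bin}(j,\pi_1)*\mathrm{Bin}(n-j,\pi_0)$.

**Corollary 6.2.** *For every $n$, every set of compositions $\Theta\subseteq\{0,\dots,n\}$ and every monotone reduction of the count, the reconstruction loss is given exactly by (2). It is at most twice the largest pairwise loss.*

*Proof.* Realise the randomiser in two stages. First, each one is kept with probability $(\pi_1-\pi_0)/(1-\pi_0)$ and otherwise becomes zero. Then each zero becomes one with probability $\pi_0$. On counts, the first stage is a binomial thinning, whose matrix is a rescaled Pascal matrix or the identity. The second is such a matrix with both orders reversed. Their product is $\mathrm{TP}_3$. ∎

Here $\Gamma_{ij}(a,1)=\sum(P_j-aP_i)_+-\int(dQ_j-a\,dQ_i)_+$. So the pairwise hockey-stick curves before and after the reduction determine the family loss, through Corollary 4.4.

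### 6.3 Rounding

**Proposition 6.3.** *Let $\mathcal E$ be $\mathrm{TP}_3$, with $\Lambda$-Lipschitz Lebesgue densities on $\mathbb R$. If only $\lfloor X/h\rfloor$ is retained, then $\delta\le\Lambda h^2/4$. For $X\sim N(\theta,1)$ with $\theta\in\mathbb R$,*

$$
\delta=\tfrac14\varphi(1)h^2+O(h^4)\qquad(h\downarrow0).
$$

*Proof.* For $\theta<\theta'$, the function $bp_{\theta'}-ap_\theta$ is $(a+b)\Lambda$-Lipschitz and changes sign at most once. Only the cell containing the crossing point contributes to $\Gamma_{\theta\theta'}(a,b)$. Its contribution is the smaller of the absolute integrals on the two sides of that point. One side has length at most $h/2$, so $\Gamma\le(a+b)\Lambda h^2/8$. Thus Theorem 4.1(d) holds with $\alpha=\beta=\Lambda h^2/8$.

In the normal case $\Lambda=\varphi(1)$. For the lower bound, take long paths with equal weights and spacing $d=h\lfloor2/h\rfloor$. Place them so that midpoints of consecutive hypotheses are centres of cells. Each edge has

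$$
\Gamma(1,1)=\int_0^{h/2}\bigl[\varphi(\tfrac d2-t)-\varphi(\tfrac d2+t)\bigr]dt=\tfrac18h^2\,d\,\varphi(\tfrac d2)+O(h^4).
$$

The function $d\mapsto d\,\varphi(d/2)$ is stationary at $2$, so its value is $2\varphi(1)+O(h^2)$. ∎

### 6.4 A restricted normal mean

Let $\mathcal E=(N(\theta,\sigma^2))$ and $\mathcal F=(N(\theta,1))$, where $0<\sigma<1$ and $\theta\in\Theta\subseteq\mathbb R$. Write $\delta(\Theta)$ for the deficiency. The function $g(d)=2[\Phi(d/(2\sigma))-\Phi(d/2)]$ tends to zero at $0$ and at $\infty$. It has a unique maximum $g_*$, attained at

$$
d_*=\sigma\sqrt{\frac{8\log(1/\sigma)}{1-\sigma^2}},\qquad\text{where }\ \varphi\Bigl(\frac{d_*}{2\sigma}\Bigr)=\sigma\,\varphi\Bigl(\frac{d_*}2\Bigr).
$$

The value $\delta(\mathbb R)=g_*$ is known [1, 17].

**Proposition 6.4.** *(a) For every $\Theta$, formula (2) holds with*

$$
\Gamma_{\theta,\theta+d}(a,b)=\sqrt{ab}\int_d^{d/\sigma}\varphi(u/2)\,e^{-\lambda^2/(2u^2)}\,du,\qquad\lambda=\log(a/b).
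$$

*(b) For every $h>0$, $\delta(h\mathbb Z)=\max_{k\ge1}g(kh)$.*

*(c) As $L\to\infty$,*

$$
\delta([0,L])=g_*-\frac{2\pi^2(1-\sigma^2)\,d_*\,\varphi(d_*/2)}{L^2}+o(L^{-2}).
$$

*Proof.* (a) For two unit-variance normals at distance $u$, the weighted success probability is $a\Phi(u/2+\lambda/u)+b\Phi(u/2-\lambda/u)$. Its derivative in $u$ is $\sqrt{ab}\,\varphi(u/2)e^{-\lambda^2/(2u^2)}$.

(b) By (a),

$$
\Gamma\le\sqrt{ab}\,g(d)=\frac{(a+b)\,g(d)}{2\cosh(\lambda/2)}, \tag{9}
$$

with equality for $a=b$. This gives the upper bound. Long, equally spaced paths with equal weights give the lower bound.

(c) Give each edge the defect $R=\frac12g_*(a+b)-\Gamma\ge0$. Along any path,

$$
g_*\sum_iw_i-\sum_i\Gamma_i=\sum_iR_i+\tfrac12g_*(w_0+w_s). \tag{10}
$$

By (a),

$$
R=\tfrac12g_*(\sqrt a-\sqrt b)^2+\sqrt{ab}\int_d^{d/\sigma}\varphi(u/2)\bigl(1-e^{-\lambda^2/(2u^2)}\bigr)du+\sqrt{ab}\,\bigl(g_*-g(d)\bigr).
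$$

Put

$$
B=\tfrac12g_*+2\int_{d_*}^{d_*/\sigma}\frac{\varphi(u/2)}{u^2}\,du=\frac{2(1-\sigma^2)\,\varphi(d_*/2)}{d_*}.
$$

The second equality follows by integrating the derivative of $\varphi(u/2)/u$. We have $\sqrt{ab}\,\lambda^2\le4(\sqrt a-\sqrt b)^2$, and the ratio of the two sides tends to one as $\lambda\to0$. In particular, $R\le B(\sqrt a-\sqrt b)^2$ when $d=d_*$.

*Lower bound.* Put $N=\lfloor L/d_*\rfloor$, and take $\theta_i=id_*$ with weights $\sin^2(\pi i/N)$ for $0<i<N$. Since $g_*/2\le B$, (10) gives

$$
g_*-\delta\le4B\sin^2\frac\pi{2N}.
$$

*Upper bound.* Fix $\eta\in(0,1)$. Choose a neighbourhood of $(d,\lambda)=(d_*,0)$ on which $d\ge(1-\eta)d_*$ and $R\ge(1-\eta)B(\sqrt a-\sqrt b)^2$. By (9), outside this neighbourhood $R\ge c(a+b)$ for some $c\in(0,g_*/2]$.

Cut a path at all edges outside the neighbourhood. Each piece has $n\le N_L:=L/((1-\eta)d_*)$ edges. With $\psi=\sqrt w$ on the piece, its share of (10) is at least

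$$
(1-\eta)B\sum_{i=1}^n(\psi_i-\psi_{i-1})^2+c(\psi_0^2+\psi_n^2).
$$

Extend $\psi$ linearly to zero over $J=\lceil B/c\rceil$ further steps at each end. The displayed quantity is at least $(1-\eta)B$ times the sum of squared increments of the extension. A sequence of $n'$ steps that vanishes at both ends satisfies the discrete Wirtinger inequality

$$
\sum_i(\psi_i-\psi_{i-1})^2\ge4\sin^2\Bigl(\frac\pi{2n'}\Bigr)\sum_i\psi_i^2 .
$$

Summing over the pieces and using (2),

$$
g_*-\delta\ge4(1-\eta)B\sin^2\frac\pi{2(N_L+2J)} .
$$

Let $L\to\infty$ and then $\eta\downarrow0$. The two bounds give $L^2(g_*-\delta)\to\pi^2Bd_*^2$. ∎

## 7. Earlier work and what is new

- **Vertex paths.** The path shape of (2), and the question of a factor two, come from Shvets [14]. That paper computes leading coefficients for fixed finite families, and conjectures path optimality for its Poisson limit program. Our results are exact and concern a class of experiments defined by total positivity. We do not treat the multi-symbol histograms of [14] or their limit program.

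- **Exact deficiencies.** The testing formula for two hypotheses is Torgersen's [16], and it is the two-point case of (2). Translation and linear normal experiments were treated by Torgersen [17] and Swensen [15]. Those results use a parameter set that is invariant under a group. We know of no earlier formula such as (1) or (2) for arbitrary parameter sets.

- **Monotone decision problems.** Karlin and Rubin [8] proved that monotone rules suffice for monotone losses. Lehmann [9] compared experiments on that restricted class by matching quantiles, and Torgersen [18] develops comparison theory for monotone likelihood ratio. Lemma 4.2 belongs to this tradition, and we have not checked it against every result in [18]. The new step is Theorem 3.1, which passes from intervals to all bounded decision problems, together with its converse.

- **Total positivity.** Step 1 of Lemma 3.2 is Karlin's reduction to two-sided tests in Pólya type 3 families [6] (see also [10]), with the roles of parameter and observation exchanged. We add that the windows obtained from a Bayes rule move monotonically, and we use this to compare experiments.

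- **Additional observations.** The problem goes back to Le Cam [12]. Helgeland [5] and Mammen [13] obtained the order $1/n$ and asymptotic results under regularity or dimension conditions. Axelrod et al. [1] give general rates and the exact value for an unrestricted Gaussian mean. Corollary 6.1 is an identity at every sample size. In its last claim the order is classical; the point is the absolute constant, with no condition on the family.

- **Bounded means.** The squared-sine weights and the $L^{-2}$ correction in Proposition 6.4 follow the pattern found by Bickel [3] for the minimax quadratic risk.

| Status | Content |
|---|---|
| Classical | Randomisation criterion; Whitney's density theorem; standard totally positive kernels; two-point and translation-invariant deficiencies. |
| Proved here | Interval principle (Theorem 3.1); identification and path formulas for all tolerances (Theorem 4.1); sharp subfamily bound and recursion (Corollaries 4.3, 4.4); characterisation of $\mathrm{TP}_3$ (Theorem 5.1); order-two bound (Proposition 5.2); the evaluations of Section 6. |
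| Open | A direct construction of the optimal kernel; whether the logarithm in Proposition 5.2 is needed. |
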